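# Orthogonal Storage of Random Subpatterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Baram's orthogonal storage rule admits a subpattern only if it is orthogonal to those already stored. We consider one subnetwork of $n$ neurons, with $n$ a large multiple of 4, that is shown independent uniformly random subpatterns. With high probability the rule eventually stores at least $(2-o(1))n/\log_2 n$ of them. For fixed $\beta>0$ and $n^{\omega(1)}\le N\le 2^{(1-\beta)n}$, it stores $(2+o(1))\log N/\log n$ of the first $N$, and each of these is retrieved after any $c(\beta)n$ errors. When also $N\le 2^{(1/2-\beta)n}$, no rule that decides irrevocably and maintains orthogonality stores asymptotically more.

## 1 Introduction

A Hopfield network [2] of $n$ neurons keeps patterns $a_1,\dots,a_M\in\{\pm1\}^n$ in a Hebbian matrix and retrieves them by updating one neuron at a time:

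$$T=\sum_{l=1}^M a_la_l^T,\qquad x_j\leftarrow\begin{cases}+1,&(Tx)_j\ge0,\\-1,&(Tx)_j<0.\end{cases}\tag{1}$$

McEliece et al. [3] found that about $n/(2\log n)$ random patterns can be stored if most are to be stable. Komlós and Paturi [4] obtained a linear radius of attraction at loads of this order.

For the subnetworks of his nested networks, Baram [1] kept the diagonal of $T$, as we do, and guaranteed stability by the rule

$$T\leftarrow T+xx^T\quad\text{if and only if}\quad Tx=0.\tag{2}$$

He computed the probability that a second random subpattern is admitted. He also observed that at most $n$ can be stored, and showed that fewer than $n/(2M)$ errors are always corrected. How many subpatterns the rule actually stores was not determined.

The stored subpatterns form a partial Hadamard matrix. Such matrices can be constructed with nearly $n$ rows (see Young [6]), but rule (2) must work with the rows it happens to receive. Suksmono [7] tried essentially the same process as a search for small Hadamard matrices. De Launey and Levin [8] counted partial Hadamard matrices asymptotically, and Davis [9] extended the count to order $n^{1/3}$ rows. Ferber, Jain and Zhao [10] bounded the number of extensions of a given matrix from above. They noted that beyond order $\sqrt n$ rows, orthogonality is too improbable for results on independent rows to be transferred by conditioning. This applies in particular to the discrepancy theorem of Altschuler and Niles-Weed [12], which allows order $n/\log n$ independent rows. I know of no earlier asymptotic lower bound on the length of the process (2).

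This paper follows the process until only $2^{\beta n}$ admissible subpatterns remain, for any fixed $\beta>0$. This gives the number stored as a function of the number presented, with its constant. At the largest loads considered, it raises Baram's guarantee from $O(\log n)$ errors to $\Omega(n)$ errors. It is not proved that the process stops where the analysis ends.

Counting by Fourier inversion follows [8], Kuperberg, Lovett and Peled [13], and Hoberg and Rothvoss [14]. The passage to sums of samples in Section 3.3 is Bourgain's device [15]. The comparison with other rules is a short application of a theorem of Rao and Yehudayoff [11].

## 2 Orthogonal Storage

Suppose that $4\mid n$ and that independent uniform sign vectors are presented to a single subnetwork. Since $x^TTx=\sum_l\langle a_l,x\rangle^2$, rule (2) admits exactly the vectors orthogonal to all stored ones. For $m\ge1$, let $S_m$ be the set of sign vectors orthogonal to $a_1,\dots,a_m$, and let $Z_m=|S_m|$. Given the past, $a_{m+1}$ is uniform in $S_m$. Let $M(N)$ be the number stored after $N$ presentations.

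Fix $0<\beta<1$ and put $\bar m=\lfloor2(1-\beta)n/\log_2n\rfloor$. The following results will be proved.

**(A) Capacity.** *With probability $1-O(1/n)$, rule (2) eventually stores more than $\bar m$ subpatterns, and for all $1\le m\le\bar m$ the probability of the next admission is*

$$\frac{Z_m}{2^n}=\frac12\Big(\frac8{\pi n}\Big)^{m/2}\exp\big(O(m^2/n)+o(1)\big).\tag{3}$$

*If $N\le2^{(1-\beta)n}$ and $\log N/\log n\to\infty$, then with probability tending to 1,*

$$M(N)=(2+o(1))\frac{\log N}{\log n}.\tag{4}$$

**(B) Error correction.** *There is $c(\beta)>0$ such that, with probability $1-O(1/n)$, the following holds at every load $m\le\bar m$. Any probe within Hamming distance $c(\beta)n$ of a stored subpattern converges to it, under any update order that visits each neuron infinitely often.*

**(C) Optimality.** *Suppose that $N\le2^{(1/2-\beta)n}$ and $\log N/\log n\to\infty$. Consider any rule that stores or rejects each subpattern irrevocably on arrival and keeps the stored ones orthogonal. With probability tending to 1, it stores at most $(2+o(1))\log N/\log n$.*

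After negating a coordinate if necessary, $a_1$ is uniform in $S_0=\{x:\prod_jx_j=1\}$. Inner products within $S_0$ are multiples of 4, and $S_1\subset S_0$. Put $Z_0=2^{n-1}$. For $u\in\mathbb C^n$ let $F_m(u)=\sum_{x\in S_m}e^{i\langle u,x\rangle}$ and $\varphi_m=F_m/Z_m$. Then

$$F_0(u)=2^{n-1}\Big(\prod_j\cos u_j+\prod_j\sin u_j\Big),\qquad F_m(u)=\frac2\pi\int_{-\pi/4}^{\pi/4}F_{m-1}(u+\theta a_m)\,d\theta.\tag{5}$$

Four standard facts will be used.

- Marginals of log-concave functions are log-concave [16].
- A density on $\mathbb R$ that is a log-concave multiple of a Gaussian has central second and fourth moments no larger than that Gaussian's [17].
- A linear form with $l$ nonzero coefficients vanishes on at most a fraction $l^{-1/2}$ of the sign vectors [18].
- A subspace of codimension $d$ contains at most a fraction $2^{-d}$ of them [19].

The letters $C,c$ denote absolute constants, which may change from line to line. Unmarked norms are Euclidean or operator norms. The terms $O(\cdot)$ and $o(\cdot)$ may depend on fixed parameters, but are uniform in $m$ and in the vectors involved.

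## 3 Storage Capacity and Error Correction

The proof is an induction on $m$. Precise control of $\varphi_m$ near the origin gives rough counts of tuples in later sets $S_m$. These counts show that high frequencies contribute little to (5), which restores the precise control. We first prepare the two deterministic parts of this argument.

### 3.1 A Positive Substitute for the Cosine

Near the end of our range, the product of cosines in (5) changes sign even at typical frequencies. We therefore replace the cosine by a positive function that shares many of its Gaussian moments.

Fix a smooth, even, positive $f_1$ equal to $\cos$ on $[-1,1]$, with $(\log f_1)''\le-2$ outside $[-1,1]$ and constant outside $[-2,2]$. Fix a smooth, odd, compactly supported $g_1$ equal to $\sin$ on $[-1,1]$. Let $\tau>0$ be small, and let $D=\lceil c_1/\tau\rceil$ for a small absolute $c_1$. For $l\le D$ we have $|x|^l\le e^{x^2/16\tau}$, so

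$$\Big|\int(\cos x-f_1(x))\,x^le^{-x^2/4\tau}dx\Big|\le e^{-1/8\tau}.$$

Let $\psi\ge0$ be a fixed even smooth function, supported on $[-\frac12,\frac12]$ and equal to 1 on $[-\frac14,\frac14]$. By expansion in Legendre polynomials, the coefficients of a polynomial of degree below $D$ are at most $C^D$ times its $L^2[-\frac14,\frac14]$ norm. Hence the matrix $(\int\psi x^{l+l'})_{l,l'<D}$ has inverse of norm at most $C^D$.

There is therefore an even polynomial $q$ of degree below $D$ such that replacing $f_1$ by $f_2=f_1+e^{x^2/4\tau}\psi q$ makes the integrals above vanish for $l<D$. For small $c_1$,

$$\|f_2-f_1\|_{C^2}\le\tau^{-2}C^De^{-1/16\tau}\le e^{-1/32\tau}.$$

Obtain an odd $g_2$ from $g_1$ and $\sin$ in the same way. With $\gamma_\tau$ the centered Gaussian density of variance $\tau$ and $\lambda$ real, define the entire functions

$$f=e^{\tau/2}f_2*\gamma_\tau,\quad g=e^{\tau/2}g_2*\gamma_\tau,\quad f_\lambda=f\cosh\lambda-ig\sinh\lambda,\quad d_\lambda(x)=\cos(x+i\lambda)-f_\lambda(x).$$

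This normalized convolution fixes $\cos$ and $\sin$. Also $(y^l\gamma_\tau)*\gamma_\tau$ is $\gamma_{2\tau}$ times a polynomial of degree $l$. With $\zeta=e^{-1/40\tau}$, it follows that

$$\int d_\lambda(y)\,y^le^{-y^2/2\tau}dy=0\quad(l<D),\tag{6}$$

$$|d_\lambda(x)|\le\zeta\cosh\lambda\quad(|x|\le\tfrac12),\qquad|d_\lambda(x)|\le C\cosh\lambda\quad(x\in\mathbb R).\tag{7}$$

For real $x$, let $X$ have density proportional to $f_2(s)\gamma_\tau(x-s)$. Differentiation gives

$$(\log f)''(x)=\tau^{-2}\operatorname{Var}X-\tau^{-1}=\mathbb E(\log f_2)''(X)+\operatorname{Var}(\log f_2)'(X).$$

Since $-C\le(\log f_2)''\le-1+\tau$, we have $\operatorname{Var}X\le(\tau^{-1}+1-\tau)^{-1}$. Thus

$$-C\le(\log f)''\le-\sigma,\qquad\sigma=1-2\tau.\tag{8}$$

As $\tau\to0$, $f\to f_1$ in $C^2$ on compact sets. Moreover $f_1(x)<e^{-x^2/2}$ for $x\ne0$, and $ce^{-Cx^2}\le f(x)\le Ce^{-0.8x^2}$. Using (7), and treating $|x|\le\frac12$ and $|x|>\frac12$ separately, we get

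$$e^{-2\zeta-Cx^4}\le f(x)e^{x^2/2}\le e^{2\zeta},\tag{9}$$

$$|d_\lambda(x)|\le f(x)\,e^{s(x^2-1/50)}\cosh\lambda\qquad(C_0\le s\le1/\tau),\tag{10}$$

where $C_0$ is absolute.

The ratio $t=g_2/f_2$ is bounded and Lipschitz, uniformly in $\tau$. Write $\bar x=\min(|x|,1)$. As $g$ is odd with bounded derivative, $|g/f|\le C\bar x$, whence

$$|f_\lambda(x)|\le f(x)\exp\big(\lambda^2(\tfrac12+C\bar x)\big).\tag{11}$$

With $Y=(X-\mathbb EX)/\tau$, the convolution formula gives

$$|f_\lambda(x+iy)|=f(x)e^{y^2/2\tau}\big|\mathbb E\,e^{iyY}(\cosh\lambda-it(X)\sinh\lambda)\big|\le f(x)e^{C\lambda^2+y^2/2\tau}.\tag{12}$$

Suppose that $|y|\le\tau^2$. Replacing $t(X)$ by its mean changes the expectation in (12) by at most $C|y\sinh\lambda|$, because $\operatorname{Var}Y\le1/\tau$ and $\operatorname{Var}t(X)\le C\tau$. Expanding $\mathbb E\cos y(Y-Y')$ for an independent copy $Y'$ gives

$$\tfrac14\le|\mathbb Ee^{iyY}|^2\le\exp(-y^2\operatorname{Var}Y+Cy^4/\tau^2).$$

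Finally, $\tau^{-1}-\operatorname{Var}Y=-(\log f)''(x)\le1+o(1)+C\bar x$ as $\tau\to0$. Hence

$$|f_\lambda(x+iy)|\le f(x)\exp\big(C\lambda^2+C|\lambda y|+y^2(\tfrac12+o(1)+C\bar x)\big)\qquad(|y|\le\tau^2).\tag{13}$$

Now let $U$ be a subspace of a coordinate space, let $q\perp U$, and let $\Sigma$ be a positive semidefinite form on $U$ of norm at most $1/8$. By (8), $h=fe^{\sigma x^2/2}$ is even and log-concave. So is the function $w\mapsto\int_Ue^{-\sigma\|z\|^2/2}\prod_jh(z_j+w_j)\,dz$, which is therefore largest at $w=0$. Completing the square, for $\xi\in U$,

$$\int_Ue^{\langle\xi,z\rangle}\prod_jf(z_j+q_j)\,dz\le e^{\|\xi\|^2-\sigma\|q\|^2/2}\int_U\prod_jf(z_j)\,dz.$$

Average over a centered Gaussian $\xi$ of covariance $2\Sigma$. Since $\det(I-4\Sigma)^{-1/2}\le e^{4\operatorname{tr}\Sigma}$, it follows that

$$\int_Ue^{\langle z,\Sigma z\rangle}\prod_jf(z_j+q_j)\,dz\le e^{4\operatorname{tr}\Sigma-\sigma\|q\|^2/2}\int_U\prod_jf(z_j)\,dz.\tag{14}$$

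### 3.2 Low Frequencies

Fix $Q,L\ge1$. Let $\varepsilon$ be small in terms of $L$, let $r$ be small in terms of $Q$ and $L$, and let $\eta\le\min(\varepsilon,r/10)$. Write $H(\gamma)=\gamma\log(e/\gamma)$.

Suppose that $V\subset\mathbb R^n$ has dimension $m$ and that its orthogonal projection $P$ has constant diagonal $\alpha=m/n\le2/\log n$. Suppose further that the principal submatrices of $P$ satisfy

$$\|P_{BB}\|\le Q\big(\alpha+H(|B|/n)\big)\quad\text{for all }B,\tag{15}$$

$$\|P_{BB}-\alpha I\|\le\varepsilon\alpha\quad\text{if }m\ge n/\log^2n\text{ and }|B|\le n/\log^4n.\tag{16}$$

We estimate

$$G(u)=\int_{z\in V,\ \|z\|\le r\sqrt n}\ \prod_j\cos(z_j+u_j)\,dz$$

at $u=p+i\lambda$, where $p\perp V$, $\|p\|_\infty\le\eta$ and $\lambda\in\mathbb R^n$. The ball has volume $e^{o(n)}$ because $m=o(n)$.

Apply Section 3.1 with

$$\tau=\max\Big(\alpha,\frac{c_2}{2\log n}\Big),\qquad c_2=\frac1{3200(L+3)Q}.$$

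Then $n\zeta=O(m^2/n)+o(1)$. The standard Gaussian on $V$ has $\mathbb Ez_j^4=3\alpha^2$, so (9) and Jensen's inequality give

$$I_0:=\int_V\prod_jf(z_j)\,dz=(2\pi)^{m/2}\exp\big(O(m^2/n)+o(1)\big).$$

Write each cosine as $f_{\lambda_j}+d_{\lambda_j}$, evaluated at $z_j+p_j$. Then $G=\sum_BG_B$, where $G_B$ has the factors $d_{\lambda_j}$ at the positions in $B$. Let $|B|=b=\gamma n$, and let $\gamma_0$ be small in terms of $Q$ and $L$.

*Large sets.* Suppose that $\gamma>\gamma_0$. On the ball, at most $16r^2n\le\gamma_0n/2$ coordinates have $|z_j+p_j|>\frac12$. By (7) and (11), these terms total at most $C^n\zeta^{\gamma_0n/2}e^{C\|\lambda\|^2}\le e^{-n+C\|\lambda\|^2}$.

*Intermediate sets.* Suppose that $0<\gamma\le\gamma_0$ and $\log(e/\gamma)\le c_2/\tau$. Put $s=1/(16Q(\tau+H(\gamma)))$. Then $C_0\le s\le1/\tau$ and $s/100\ge(L+3)\log(e/\gamma)$. Use (10), (11) and the bound $(z_j+p_j)^2\le2z_j^2+1/100$. Applying (14) to the form $2s\|z_B\|^2$, whose norm is at most $1/8$ by (15), gives

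$$|G_B|\le I_0\,e^{C\|\lambda\|^2}(2e^{-s/100})^b.$$

There are at most $(e/\gamma)^b$ sets of size $b$, and $\gamma^b\le1/n$. So these terms total at most $n^{-L-1}I_0e^{C\|\lambda\|^2}$.

*Small sets.* Nonempty sets remain only if $\tau=\alpha>c_2/(2\log n)$, and they satisfy $b\le en^{1-c_2/2}$. For these sets and for $B=\emptyset$, extend the integral to all of $V$. Outside the ball, $\|(z+p)_{B^c}\|\ge0.8\|z\|$ by (15). There are $e^{o(n)}$ such sets, so by (9) the total error is at most $\exp(C\|\lambda\|^2-r^2n/5+o(n))$.

Fix a small nonempty $B$. Let $V_B=\{z\in V:z_B=0\}$ and $W=P_{\cdot B}P_{BB}^{-1}$. Then $V$ is the orthogonal sum of $V_B$ and $W\mathbb R^B$, and $(Wy)_B=y$. By (16), $\|Wy\|^2$ lies within $(1\pm2\varepsilon)\|y\|^2/\tau$. The extended integral is $\int_{\mathbb R^B}\Psi(y)\prod_{j\in B}d_{\lambda_j}(y_j)\,dy$, where

$$\Psi(y)=(\det P_{BB})^{-1/2}\int_{V_B}\prod_{j\notin B}f_{\lambda_j}\big((z+W(y-p_B)+p)_j\big)\,dz.$$

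This function is entire by (12). Let $\Psi_0$ be its value when $y$, $p$ and $\lambda$ all vanish.

Let $R$ be a constant, and take $y=y'+iy''$ with $\|y''\|_\infty\le R$. The arguments in the product have imaginary parts $w_j$, where $w=Wy''$. Their real parts form the vector $x=z+q$, where $q=(W(y'-p_B)+p)_{B^c}$ is orthogonal to $V_B$. Since $p\perp V$ and $(y_j'-p_j)^2\ge(1-\varepsilon)y_j'^2-\varepsilon$,

$$\|q\|^2\ge\|W(y'-p_B)\|^2-\|y'\|^2\ge\big((1-4\varepsilon)\|y'\|^2-\varepsilon b\big)/\tau.$$

The set $B'=\{j\notin B:|w_j|>\tau^2\}$ has at most $2R^2b/\tau^5$ elements. Applying (16) to $B\cup B'$ gives $\|w_{B'}\|\le2\varepsilon\|y''\|$. Applying (15) to the set where $|x_j|>\varepsilon$, which has size at most $\|x\|^2/\varepsilon^2$, gives

$$\sum_{j\notin B}w_j^2\bar x_j\le\big(3\varepsilon+C_{Q,\varepsilon}\|x\|^2/n\big)\|w\|^2.$$

Use (12) on $B'$ and (13) elsewhere, with $C|\lambda_jw_j|\le\varepsilon w_j^2+C^2\lambda_j^2/\varepsilon$. The integrand of $\Psi$ then has modulus at most

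$$\exp\big(C\|\lambda\|^2/\varepsilon+(1+C\varepsilon)\|y''\|^2/2\tau+\mu\|x\|^2\big)\prod_{j\notin B}f(x_j),$$

where $\mu=O(\|w\|^2/n)=o(1)$. Now $\|x\|^2=\|z\|^2+\|q\|^2$ and $4\mu m\le\varepsilon\|w\|^2$. So (14) with $\Sigma=\mu I$ yields

$$\Big|\Psi(y)\,e^{\sum_jy_j^2/2\tau}\Big|\le\Psi_0\,e^{C\|\lambda\|^2/\varepsilon}\prod_{j\in B}e^{C\varepsilon(1+|y_j|^2)/\tau}.\tag{17}$$

To bound $\Psi_0$, note that (8) gives $f(x+y)f(x-y)\ge f(x)^2e^{-Cy^2}$ for real $x,y$. Symmetrizing under $z\mapsto-z$ shows that, when $p=\lambda=0$, we have $\Psi(y)\ge\Psi_0e^{-C\|y\|^2/\tau}$ for real $y$. Integration against $\prod_{j\in B}f(y_j)$ gives $\Psi_0\le I_0(C/\sqrt\tau)^b$. Thus (17) also holds with $I_0$ in place of $\Psi_0$.

Suppose that a function of one variable is analytic and bounded by $e^{C\varepsilon(1+|y|^2)/\tau}$ in the strip $|\operatorname{Im}y|<R$. By Cauchy's estimate, at real $y$ it differs from its Taylor polynomial of degree $D-1$ by at most

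$$(|y|/R)^D\,e^{C\varepsilon(1+2y^2+2R^2)/\tau}.$$

By (6) and (7), its integral against $d_{\lambda_j}(y)e^{-y^2/2\tau}$ has modulus at most $R^{-D}e^{C\varepsilon(1+2R^2)/\tau}\cosh\lambda_j$. Choose $R=e^{(2L+5)/c_1}$, and then $\varepsilon$ with $C\varepsilon(1+2R^2)\le1$. Since $1/\tau\ge\frac12\log n$, the bound is at most $n^{-L-2}\cosh\lambda_j$.

Apply this to each variable of (17) in turn, and sum over the at most $n^b$ sets of each size. Together with the other two ranges, this gives

$$\Big|G(p+i\lambda)-\int_V\prod_jf_{\lambda_j}(z_j+p_j)\,dz\Big|\le n^{-L}I_0\,e^{C\|\lambda\|^2/\varepsilon}.\tag{18}$$

By (14), the probability density $I_0^{-1}\prod_jf(z_j)$ on $V$ has $\mathbb Ez_j^2\le C\alpha$. It now follows from (11), (14) and (18) that

$$G(0)=(2\pi)^{m/2}\exp\big(O(m^2/n)+o(1)\big),\tag{19}$$

$$|G(p)|/G(0)\le(1+o(1))\,e^{-(1-o(1))\|p\|^2/2}+2n^{-L},\tag{20}$$

$$\frac{|G(i\lambda)|}{G(0)}\le\begin{cases}(1+o(1))e^{\|\lambda\|^2/2}&\text{if }\|\lambda\|\le1,\\2e^{\kappa_0\|\lambda\|^2}&\text{for all }\lambda.\end{cases}\tag{21}$$

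The last line uses (18) only for $L=1$ and its corresponding $\varepsilon$. Hence $\kappa_0$ is an absolute constant, independent of $Q$ and $L$.

### 3.3 High Frequencies

Suppose that $S=-S$ is a nonempty set of sign vectors, and let $\varphi(u)=\mathbb E_{x\in S}e^{i\langle u,x\rangle}$. For a weight $\omega:\{\pm1\}^k\to[0,\infty)$ put

$$\Lambda(\omega)=\max_U\,2^{(1-\beta)\operatorname{codim}U}\,\mathbb E\big[\omega(\xi)1_{\xi\in U}\big],$$

where $\xi$ is uniform in $\{\pm1\}^k$ and $U$ ranges over subspaces of $\mathbb R^k$. Call $S$ *$\delta$-regular* for $\omega$ if independent uniform $x^1,\dots,x^k\in S$ satisfy

$$\mathbb E\prod_j\omega(x^1_j,\dots,x^k_j)\le(\Lambda(\omega)+\delta)^n.\tag{22}$$

Let $\rho=2^\beta-1$ and $\omega_0(\xi)=1+\rho\xi_1\xi_2$. Inspection of the subspaces of $\mathbb R^2$ gives $\Lambda(\omega_0)=1$. Assume throughout this section that $S$ is $\delta$-regular for $\omega_0$.

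Write $x_J=\prod_{j\in J}x_j$ and $e^{i\langle u,x\rangle}=\sum_Jc_J(u)x_J$, so that $c_J(u)=\prod_{j\in J}i\sin u_j\prod_{j\notin J}\cos u_j$. For any function $\chi$ on $S$ with $|\chi|\le1$, any complex $u$ and any $0<s\le1$,

$$\sum_J\rho^{|J|}|\mathbb E\chi(x)x_J|^2\le e^{\delta n},\qquad\sum_Js^{-|J|}|c_J(u)|^2\le e^{2\|u\|^2/s}.\tag{23}$$

Indeed, the first sum is $\mathbb E\chi(x)\overline{\chi(x')}\prod_j(1+\rho x_jx'_j)$, and the second is $\prod_j(|\cos u_j|^2+|\sin u_j|^2/s)$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{\langle\lambda,x\rangle}\le\exp(\delta n/2+\|\lambda\|^2/\rho).\tag{24}$$

For a random real vector $v$, whose law may have total mass below 1, define

$$\Delta(v)=\sup_{|\chi|\le1}\mathbb E_v\big|\mathbb E_x\chi(x)e^{i\langle v,x\rangle}\big|.$$

We have $\varphi(v+u)=\sum_Jc_J(u)\,\mathbb E_xx_Je^{i\langle v,x\rangle}$. Apply Cauchy–Schwarz with weights $\eta^{|J|}$, and use the choices $\chi=x_J$. For every $0<\eta\le1$ this gives

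$$\mathbb E_v\sup_{u\in\mathbb C^n,\ \|u\|\le\eta\sqrt n}|\varphi(v+u)|\le e^{2\eta n}\Delta(v)^{1/2}.\tag{25}$$

Replace the modulus in the definition of $\Delta$ by a phase depending on $v$, and let $v'$ be an independent copy of $v$. Cauchy–Schwarz, taken over $J$ with (23) or over $x$, gives respectively

$$\Delta(v)^2\le e^{\delta n}\,\mathbb E\prod_j\big|\cos v_j\cos v'_j+\rho^{-1}\sin v_j\sin v'_j\big|,\qquad\Delta(v)^4\le\mathbb E\varphi(v-v')^2.\tag{26}$$

Now fix $0<\theta\le\pi/4$ and let $a$ be uniform in $S$. We show that regularity for one further weight makes $\Delta(\theta a)$ exponentially small.

If $w_l$ is a sum of $l$ independent samples from $S$, then $\mathbb E\varphi(\theta w_l)^{l'}$ is symmetric in $l$ and $l'$. Applying Jensen's inequality twice to the second bound in (26) therefore gives

$$\Delta(\theta a)^{4k^2}\le\mathbb E\varphi(\theta w_{2k})^{2k}=\mathbb Ee^{2\pi i\vartheta\langle y,y'\rangle}=:\Gamma.$$

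Here $\vartheta=2\theta/\pi$, and $y,y'\in\mathbb Z^n$ are independent copies of $w_{2k}/2$.

*Rational frequencies.* Suppose that $\vartheta$ has reduced denominator $q$, so that $q\ge2$. Parseval's identity gives $|\Gamma|\le q^{n/2}\Pr(y\equiv y'\bmod q)$. This probability is the left side of (22) when $\omega$ is the indicator of $2q\mid\xi_1+\dots+\xi_{4k}$.

Let $U$ have codimension $d$. If the vectors of $U^\perp$ together involve at most $2k$ coordinates, the other coordinates are independent of the event $\xi\in U$. Then $\mathbb E\omega1_U\le2^{-d}(1/q+o(1))$ as $k\to\infty$. Otherwise a generic vector of $U^\perp$ has more than $2k$ nonzero entries, and

$$2^{(1-\beta)d}\Pr(\xi\in U)\le\Pr(\xi\in U)^\beta\le(2k)^{-\beta/2}.$$

Thus $\Lambda(\omega)\le1/q+o(1)$. For large $k$ and small $\delta$, regularity gives $|\Gamma|\le0.8^n$.

*Irrational frequencies.* Let $\omega$ be the indicator of $\xi_1+\dots+\xi_{4k}=0$. A point of $U$ is determined by $4k-d$ suitable coordinates, whose sum must lie in $[-d,d]$ when $\omega=1$. So $\mathbb E\omega1_U\le2^{-d}(d+1)/\sqrt{2k}$ for $d\le2k$, while $\mathbb E\omega1_U\le2^{-d}$ always. Hence $\Lambda(\omega)\le C_\beta/\sqrt k$. For small $\delta$, regularity gives $\Pr(y=y')\le(2C_\beta/\sqrt k)^n$.

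By (24), two samples have inner product above $n/2k$ with probability at most $\exp(\delta n/2-\rho n/16k^2)$. So for small $\delta$, $\|y\|^2\le kn$ except with exponentially small probability. The part of $\Gamma$ on which both $y$ and $y'$ obey this bound has modulus at most

$$e^{2n}\|A\|^n\Pr(y=y'),\qquad A=\big(e^{-(s^2+t^2)/k}e^{2\pi i\vartheta st}\big)_{s,t\in\mathbb Z}.$$

We have

$$\|A\|^4\le\operatorname{tr}(AA^*)^2=\sum_{s,t}e^{-2(s^2+t^2)/k}\Big|\sum_le^{-2l^2/k}e^{2\pi i\vartheta l(s-t)}\Big|^2.$$

The inner sum is $O(\sqrt k)$. By partial summation it is also $O(1/\operatorname{dist}(\vartheta(s-t),\mathbb Z))$. Equidistribution of the multiples of $\vartheta$ gives $\|A\|=o(\sqrt k)$ as $k\to\infty$. So $\Gamma$ is again exponentially small in $n$, for large $k$ and small $\delta$.

In both cases $\Delta(\theta a)\le e^{-6\eta_\theta n}$ for some $0<\eta_\theta\le1$. Use (25) with $\eta=\eta_\theta$. Given $r_0>0$, cover $[r_0,\pi/4]$ by finitely many intervals with centers $\theta$ and radii $\eta_\theta/2$, and let $r_1$ be the least of the corresponding numbers $\eta_\theta/4$.

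It follows that there are $r_1,\delta_0>0$ and a finite family of weights $\mathcal W\ni\omega_0$, depending only on $\beta$ and $r_0$, with the following property. *If $n$ is large and $S$ is $\delta_0$-regular for $\mathcal W$, then*

$$\mathbb E_{a\in S}\sup_{\|u\|\le2r_1\sqrt n}|\varphi(\theta a+u)|\le e^{-r_1n}\qquad(r_0\le|\theta|\le\pi/4).\tag{27}$$

### 3.4 The Number of Admissible Subpatterns

Choose the constants in the following order.

1. Put $\kappa=\kappa_0+1+1/\rho$ and $Q=224\kappa$.
2. Take $r_0$ small in terms of $\rho$ and $\kappa$, and obtain $r_1,\delta_0,\mathcal W$ from (27).
3. Let $L$ be the largest number of arguments of a weight in $\mathcal W$.
4. Take $\varepsilon$ and $r\le\min(r_0,r_1,1/8)$ as small as Section 3.2 requires.
5. Put $\eta=\min(\varepsilon,r^2/1000)$ and $\delta=\min(\delta_0,\eta^2)$.

Let $V_m$ be the span of $a_1,\dots,a_m$. Its projection is $P=n^{-1}\sum_{l\le m}a_la_l^T$, with diagonal $m/n$. Put $Z_m^*=2^{n-1}(8/\pi n)^{m/2}$.

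Call stage $m$ *good* if $|\log(Z_m/Z^*_m)|\le n/\log n$, the space $V_m$ satisfies (15) and (16), the set $S_m$ is $\delta$-regular for $\mathcal W$, and a uniform $x\in S_m$ satisfies

$$\mathbb Ee^{\langle\lambda,x\rangle}\le3e^{\kappa\|\lambda\|^2}\qquad(\lambda\in\mathbb R^n),\tag{28}$$

$$|\varphi_m(p)|\le2e^{-\|p\|^2/4}+3n^{-L}\qquad(p\perp V_m,\ \|p\|_\infty\le\eta),\tag{29}$$

$$|\mathbb E\langle w,x\rangle^2-1|\le\varepsilon/8\qquad(w\perp V_m,\ \|w\|=1).\tag{30}$$

Fix $0\le m\le\bar m$, and let $\mathcal G$ be the event that all earlier stages are good. We show that the probability that $\mathcal G$ holds and stage $m$ is not good is $O(n^{-2})$. The probabilities in the next three steps are those of intersections with $\mathcal G$.

*The projection.* Averaging (28) over Gaussian multiples of a unit vector $w$ gives $\mathbb Ee^{\langle w,x\rangle^2/8\kappa}\le3\sqrt2<e^2$. By successive conditioning,

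$$n\|Pw\|^2=\sum_{l\le m}\langle w,a_l\rangle^2\le8\kappa\big(2m+7b\log(en/b)\big)$$

except with probability $(en/b)^{-7b}$. Take $\frac12$-nets of the unit spheres on all supports of size $b$, with at most $(5en/b)^b$ points in all. A union bound over these points and over $b$ gives (15), except with probability $n^{-3}$.

Suppose that $m\ge n/\log^2n$ and that $w$ has support of size at most $n/\log^4n$. By (15) and (30) at earlier stages, each $\langle w,a_l\rangle^2$ has conditional mean within $\varepsilon/4$ of 1. It also has the exponential moment just found. Bernstein's martingale inequality gives $|\,\|Pw\|^2-\alpha|\le\varepsilon\alpha/2$, except with probability $e^{-\Omega(m)}$. The $\frac14$-nets on all these supports contain $e^{O(n/\log^3n)}$ points. So (16) holds, except with probability $e^{-\Omega(m)}$.

*Tuples.* Fix $\omega\in\mathcal W$ with $k$ arguments, and a small constant $\nu>0$. View a tuple $x^1,\dots,x^k$ as a $k\times n$ matrix. Let $U$ be the span of the column values that occur at least $\nu n$ times, and let $d=\dim U$.

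Choose $d$ coordinates onto which $U$ projects bijectively. For $\theta\in\mathbb R^d$, let $p(\theta)$ be the corresponding combination of these $d$ rows. Then $\|p(\theta)\|^2\ge c_k\nu n\|\theta\|^2$. If the tuple lies in $S_l$, then also $p(\theta)\perp V_l$.

The triangular probability density on $[-\eta/k,\eta/k]$ has a nonnegative Fourier transform equal to 1 at zero. So at a good stage $l$, (29) gives

$$\Pr(\text{tuple}\subset S_{l+1}\mid a_1,\dots,a_l)\le(k/\eta)^d\int_{\|\theta\|_\infty\le\eta/k}|\varphi_l(p(\theta))|\,d\theta=O(n^{-d/2}).$$

The tuple therefore survives to stage $m$ with probability at most

$$n^{-dm/2}e^{O(m)}\le n^{-km/2}\,2^{(1-\beta)(k-d)n}e^{o(n)}.$$

A tuple associated with $U$ has at most $2^k\nu n$ columns outside $U$. For $0<s<1$, the total weight of all such tuples is thus at most $s^{-2^k\nu n}2^{kn}(\mathbb E\omega1_U+s\mathbb E\omega)^n$. Choosing $s$ and then $\nu$ small makes this at most $2^{kn}(\mathbb E\omega1_U+2^{-k-1}\delta)^n$.

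There are finitely many possible $U$. By Markov's inequality, except with probability $O(n^{-2})$, every $\omega\in\mathcal W$ satisfies

$$\sum_{x^1,\dots,x^k\in S_m}\prod_j\omega(x_j^1,\dots,x_j^k)\le(Z_m^*)^k(\Lambda(\omega)+\delta/2)^ne^{o(n)}.\tag{31}$$

*The Fourier integral.* Iterate (5) backward from $m$, and stop as soon as the accumulated frequency vector has norm above $r$. This gives

$$F_m(u)=\Big(\frac2\pi\Big)^m\!\int_{\|\theta\|\le r}\!F_0\Big(u+\sum_{l=1}^m\theta_la_l\Big)d\theta+\sum_{j=1}^m\Big(\frac2\pi\Big)^{m-j+1}\!Z_{j-1}\!\int_{\Omega_j}\!\varphi_{j-1}(u+v)\,d\theta.\tag{32}$$

In the $j$th term $v=\sum_{l=j}^m\theta_la_l$, and $\Omega_j$ is defined by $|\theta_j|\le\pi/4$ and $\sum_{l>j}\theta_l^2\le r^2<\sum_{l\ge j}\theta_l^2$. Its volume is at most $n^{-(m-j)/2}e^{o(n)}$. On $\mathcal G$, therefore, $Z_{j-1}\operatorname{vol}\Omega_j\le Z_m^*e^{o(n)}$.

Let $\mathcal E$ be the event that $\mathcal G$ holds and $V_m$ satisfies (15). Fix $j$ and $\theta\in\Omega_j$, and condition on a good history $a_1,\dots,a_{j-1}$. We claim that

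$$\mathbb E\Big[1_{\mathcal E}\sup_{\|u\|\le\eta\sqrt n}|\varphi_{j-1}(u+v)|\Big]\le e^{-r^2n/40}.\tag{33}$$

If $|\theta_j|\ge r_0$, orthogonality gives $\|u+v-\theta_ja_j\|\le2r_1\sqrt n$, and (27) applies.

Otherwise $\|v\|^2=tn$, where $t=\|\theta\|^2\in(r^2,2r_0^2]$. Let $v,v'$ be independent copies, each restricted to $\mathcal E$. By Taylor expansion there is $h=h(\rho)>0$ such that the $l$th factor in (26) is at most

$$\exp\big(-(v_l^2+v_l'^2)/4+v_lv_l'/\rho\big)$$

when $|v_l|,|v'_l|\le h$. On the set $B$ of other coordinates the factor is at most $1+|v_lv'_l|/\rho$. The same bound therefore holds there after multiplication by $e^{2(v_l^2+v_l'^2)/\rho}$.

Since $|B|\le4r_0^2n/h^2$ and $r_0$ is small, (15) gives $\|v_B\|^2,\|v'_B\|^2\le\rho tn/16$. The product in (26) is thus at most $\exp(-tn/4+\langle v,v'\rangle/\rho)$. For fixed $v'$, successive use of (28) gives

$$\mathbb E_ve^{\langle v,v'\rangle/\rho}\le3^me^{\kappa t^2n/\rho^2}\le3^me^{tn/8},$$

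again because $r_0$ is small. Hence $\Delta(v)^2\le\exp(\delta n-r^2n/8+o(n))$, and (25) proves (33).

By (33) and Markov's inequality, on $\mathcal E$ the sum over $j$ in (32) is at most $Z_m^*e^{-r^2n/100}$ in modulus, uniformly for $\|u\|\le\eta\sqrt n$, except with exponentially small probability.

In the first term of (32), substitute $z=\sum_l\theta_la_l$, which has Jacobian $n^{m/2}$. The product of sines in $F_0$ is at most $(2r)^ne^{\eta n}$ in modulus, by $|\sin w|\le|w|e^{|\operatorname{Im}w|}$ and the arithmetic–geometric mean inequality. Thus

$$F_m(u)=Z_m^*\big((2\pi)^{-m/2}G(u)+O(e^{-r^2n/100})\big)\qquad(u\in\mathbb C^n,\ \|u\|\le\eta\sqrt n).\tag{34}$$

*Closing the induction.* Suppose that (15), (16), (31) and (34) hold. We check each condition for a good stage.

- At $u=0$, (19) and (34) give (3), and with it the required bound on $Z_m/Z_m^*$.
- Dividing (31) by $Z_m^k$ gives regularity.
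- Inequality (29) follows from (20) and (34).
- Inequality (28) follows from (21) and (34) when $\|\lambda\|\le\eta\sqrt n$. Otherwise it follows from (24), as $\delta\le\eta^2$.
- For (30), fix a small $s\le\eta$ and put $\varsigma=\mathbb E\langle w,x\rangle^2$. Then (21) gives $1+s^2\varsigma/2\le e^{s^2/2}+o(1)$, and (20) gives $1-s^2\varsigma/2\le e^{-s^2/2}+o(1)$. So $|\varsigma-1|\le s^2+o(1)\le\varepsilon/8$.

The argument includes $m=0$, where $V_0=\{0\}$ and the four suppositions hold deterministically. Summing over $m$, all stages up to $\bar m$ are good with probability $1-O(1/n)$. This proves (3).

Given the stored sequence, the wait for admission $m+1$ is geometric with mean $2^n/Z_m$ for $m\ge1$. By (3) with $\beta/2$ in place of $\beta$, this mean is $n^{(1+o(1))m/2}$ for all $m\le(2-\beta)n/\log_2n$. In that range,

$$\Pr(M(N)>m)\le Nn^{-(1+o(1))m/2}+o(1),\qquad\Pr(M(N)<m)\le mN^{-1}n^{(1+o(1))m/2}+o(1).$$

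Taking $m=\lfloor(2\pm s)\log N/\log n\rfloor$ for arbitrarily small fixed $s>0$ gives (4). This completes the proof of (A).

### 3.5 Error Correction

Suppose that stage $m\ge1$ is good. Then $T=nP$, so Hebbian storage coincides with the projection rule of Personnaz, Guyon and Dreyfus [5]. By (15), there is $\gamma_1=\gamma_1(\beta)>0$ such that $\|P_{BB}\|\le1/4$ whenever $|B|\le\gamma_1n$.

A neuron changes state only if $x_j(Px)_j\le0$. The change raises $x^TPx$ by $4\alpha-4x_j(Px)_j>0$, and so lowers $\|(I-P)x\|^2$.

Let $x$ differ from a stored subpattern $a$ on the set $B$. Write $x=a-2w$, where $w$ agrees with $a$ on $B$ and vanishes elsewhere. As long as $|B|\le\gamma_1n$,

$$3|B|\le\|(I-P)x\|^2=4\|(I-P)w\|^2\le4|B|.$$

Each change alters $|B|$ by one. A probe with at most $\gamma_1n/2$ errors therefore never has more than $2\gamma_1n/3$, and it reaches an equilibrium. If $B$ were nonempty there, then

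$$\sum_{j\in B}a_j(Px)_j=|B|-2w^TPw\ge|B|/2>0.$$

Some erroneous neuron would then change state, which is a contradiction. It follows that the probe converges to $a$. This proves (B) with $c(\beta)=\gamma_1/2$.

### 3.6 On Other Storage Rules

Suppose that a rule may also reject orthogonal subpatterns, in the hope of admitting more later.

Theorem 1 of [11] states that, for all $b,\delta>0$, there is $C'$ with the following property. If $S\subset\{\pm1\}^n$ has size $2^{bn}$, then all but $2^{(1-b+\delta)n}$ sign vectors $x$ satisfy $\max_l\Pr_{y\in S}(\langle x,y\rangle=l)\le C'/\sqrt n$.

Take $b=1/2$ and $\delta=\beta/2$. For $|S|\ge2^{n/2}$, call $x$ exceptional if it is orthogonal to more than a fraction $2C'/\sqrt n$ of $S$. By Chebyshev's inequality, such an $x$ violates the cited bound for at least half of the subsets of $S$ of size $2^{n/2}$. So there are at most $2\cdot2^{(1+\beta)n/2}$ exceptional vectors.

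Let $S$ be the set of sign vectors orthogonal to those currently stored. It is determined before the next presentation. The probability that some presentation is exceptional while $|S|\ge2^{n/2}$ is at most $2N2^{-(1-\beta)n/2}=o(1)$. The probability that some presentation lies in $S$ while $|S|<2^n/(nN)$ is at most $1/n$.

Outside these two events, every admission occurs with $|S|\ge2^n/(nN)\ge2^{n/2}$ and multiplies $|S|$ by at most $2C'/\sqrt n$. The number $M$ of admissions therefore satisfies

$$(2C'/\sqrt n)^{M-1}\ge1/(nN),$$

which proves (C).

## 4 Examples

For $m=1$, formula (3) gives $\sqrt{2/\pi n}$, which is Baram's estimate. For $m=2$, the exact probability is $2^{-n}\binom{n/2}{n/4}^2\sim4/\pi n$, again as in (3). This is twice the square of the first value, because the first orthogonality condition settles a parity condition for all later ones.

The randomness of the presentations is needed for (A). Let $n\equiv4\pmod 8$, and split the neurons into four blocks of odd length $n/4$. Present the four subpatterns that are constant on the blocks and follow the rows of a Hadamard matrix of order 4. A fifth orthogonal subpattern would have sum zero on each block, which is impossible. The rule stops at four.

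It is also needed for (B). Let $M$ be a power of 2 dividing $n$, and make the same construction with $M$ blocks. Then $T$ is block diagonal, and each neuron follows the majority of its block. Any $\lfloor n/2M\rfloor+1$ errors in one block are never corrected. So Baram's bound is sharp to within one error for these orthogonal families, while the families produced from random presentations do far better.

## 5 Conclusion

Shown random subpatterns, the orthogonal rule stores at least $(2-o(1))n/\log_2n$ of them with high probability, when $4\mid n$. Below any fixed fraction of that load, all of them have a linear radius of attraction, and storing $M$ of them takes $n^{(1/2+o(1))M}$ presentations as $M\to\infty$. Up to $2^{(1/2-\beta)n}$ presentations, no irrevocable orthogonal rule improves the leading term of (4).

Formula (3) suggests that the process stops at $(2+o(1))n/\log_2n$, but only the lower bound is proved here. It also remains open whether (C) holds throughout the range of (4), and how (B) extends to overlapping subnetworks.

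## References

1. Y. Baram, *Nested Neural Networks*, NASA Ames Research Center, August 1988.
2. J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, *Proc. Natl. Acad. Sci. USA* 79 (1982).
3. R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, The capacity of the Hopfield associative memory, *IEEE Trans. Inform. Theory* 33 (1987).
4. J. Komlós and R. Paturi, Convergence results in an associative memory model, *Neural Networks* 1 (1988).
5. L. Personnaz, I. Guyon and G. Dreyfus, Collective computational properties of neural networks: new learning mechanisms, *Phys. Rev. A* 34 (1986).
6. C. Young, An asymptotic form of the Hadamard conjecture, arXiv:2612.12372.
7. A. B. Suksmono, Probabilistic construction and analysis of seminormalized Hadamard matrices, arXiv:1606.09368.
8. W. de Launey and D. A. Levin, A Fourier-analytic approach to counting partial Hadamard matrices, *Cryptogr. Commun.* 2 (2010).
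9. D. Davis, Counting partial Hadamard matrices in the cubic regime, arXiv:2603.30013.
10. A. Ferber, V. Jain and Y. Zhao, On the number of Hadamard matrices via anti-concentration, arXiv:1808.07222.
11. A. Rao and A. Yehudayoff, Anti-concentration in most directions, arXiv:1811.06510.
12. D. J. Altschuler and J. Niles-Weed, The discrepancy of random rectangular matrices, *Random Structures Algorithms* 60 (2022).
13. G. Kuperberg, S. Lovett and R. Peled, Probabilistic existence of regular combinatorial structures, *Geom. Funct. Anal.* 27 (2017).
14. R. Hoberg and T. Rothvoss, A Fourier-analytic approach for the discrepancy of random set systems, *Proc. SODA* (2019).
15. J. Bourgain, More on the sum-product phenomenon in prime fields and its applications, *Int. J. Number Theory* 1 (2005).
16. A. Prékopa, On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34 (1973).
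17. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* 22 (1976).
18. P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).
19. A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* 47 (1988).
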